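# The asymptotically optimal malicious error rate for one-sided learning of monotone k-term DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ohguro and Maruoka showed that monotone DNF formulae with at most $k$ terms can be learned to accuracy $\varepsilon$, with one-sided error, from uniform positive examples with malicious error rate $c_k\varepsilon$. Their proof gives $c_k=2^{-\Theta(k\log k)}$. We determine the best possible constant asymptotically as $k\to\infty$. It is $(1-o(1))2^{-k}$ if all $\varepsilon<1$ are to be covered, and $(1-o(1))2^{1-k}$ if only $\varepsilon<1/4$ are. The impossibility holds for arbitrary hypotheses and unlimited resources. It is matched by an algorithm that outputs a monotone $k$-term DNF and runs in polynomial time for each fixed $k$. We also find that the optimal accuracy is not asymptotically linear in the error rate $\beta$. As $k\to\infty$ and $2^k\beta\to0$, it follows an explicit staircase, and its ratio to $2^{k-1}\beta$ oscillates over the whole interval $[8/9,1]$.

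## 1 Introduction

Valiant's model of learning [V84] was extended in [V85] to allow malicious errors: each example is replaced, with probability $\beta$, by one that an adversary chooses. Kearns and Li [KL] showed that error rates above $\varepsilon/(1+\varepsilon)$ rule out distribution free learning to accuracy $\varepsilon$. They also showed that a learner with positive examples only may tolerate much less, namely $O(\varepsilon/n)$ for monomials in $n$ variables. Blanc [B] recently determined the optimal accuracy for randomized hypotheses with two-sided error.

The dependence on $n$ can disappear under the uniform distribution. Ohguro and Maruoka [OM] gave an algorithm for $k$-term MDNF, the class of monotone DNF formulae with at most $k$ terms. It uses only positive examples, and its error is one-sided, meaning that its hypothesis accepts no negative example. Their Theorem 5.3 says that it tolerates $\beta=c_k\varepsilon$ for some $c_k>0$. Following the parameters through their condition (5-3) gives $c_k=2^{-\Theta(k\log k)}$.

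Later work extended learning from error-free examples to $O(\log n)$ monotone terms [SM], and to a fixed number of non-monotone terms with one-sided error [LLR]. We know of no earlier determination of how the tolerable error rate depends on $k$.

In this paper we determine how far Theorem 5.3 of [OM] can be improved. Let $\varepsilon_k(\beta)$ be the best accuracy attainable with one-sided error from uniform positive examples at error rate $\beta$. We give an explicit function $\Lambda$, independent of $k$, such that for $k\ge5$ and $\lambda=2^k\beta\le1$,
$$\Lambda(\lambda)\le\varepsilon_k(\beta)\le\Lambda((1+\theta)\lambda)+\theta\lambda,\qquad \theta=O(k^{-1/9}).$$
In particular $\varepsilon_k(\beta)=\Theta(2^k\beta)$ in this range. As $k\to\infty$, the best constant $c_k$ is asymptotic to $2^{-k}$, or to $2^{1-k}$ if only $\varepsilon<1/4$ matters.

The function $\Lambda$ has flat steps at every scale. For any fixed $\xi\in[1,9/8)$, the optimal accuracy at error rate $\xi2^{1-k-r}$ is $(1+o(1))2^{-r}$ as $k,r\to\infty$. Thus at these points a 12 percent increase of the error rate gains the adversary nothing to first order.

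The lower bound uses the method of induced distributions of [KL]. To show that it is tight, we must measure the intersection of all formulae that could explain the data. The role of such agreement regions is known from [RS] and, for corrupted data, from [BBHS]; our task is to evaluate the region for this class. The restriction argument of [OM] shows that a term of weight above $2^k\beta$ can be trusted. Discarding all other terms, however, may lose $k2^k\beta$. We remove the factor $k$ and obtain the exact leading constant by a structure theorem. If any term of significant weight is in doubt, then all plausible targets are close to one formula with $o(\sqrt k)$ terms, and the attack on that formula is essentially the best possible.

Our algorithm serves to show tightness. For fixed $k$ it uses the same order of examples as that of [OM], but the exponent of $n$ in its running time is $O(k^2)$ rather than $k$. For small $k$ our bounds agree only up to an absolute constant factor.

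## 2 Preliminaries

Let $\mu$ be the uniform distribution on $\{0,1\}^n$. Logarithms are to base 2. We identify a formula with its set of positive examples, so that $f\subseteq g$ and $f-g$ have their usual meanings. $D_f^+$ is the uniform distribution on $f$.

All terms and formulae are monotone, and a product of terms is their conjunction. $Var(t)$ is the set of variables of a term $t$. The notation $v_A=0$ (resp. $v_A=1$) means that $v$ sets all variables in $A$ to 0 (resp. 1). Formulae are taken to be non-redundant, that is, no term is contained in another. Note that $t\subseteq f$ iff $Var(\tau)\subseteq Var(t)$ for some term $\tau$ of $f$.

On each call, the oracle $\mathrm{POS}^{\mathrm M}_\beta(f)$ independently returns a *clean* example drawn from $D_f^+$ with probability $1-\beta$. Otherwise it returns a vector chosen by an adversary, who may use the whole history.

**Definition.** Accuracy $\varepsilon$ is *attainable* for $k$ and $\beta$ if for all $n$ and $\delta>0$ there is an algorithm with the following property. For every nonzero $f$ in $k$-term MDNF and every adversary, the algorithm, using $\mathrm{POS}^{\mathrm M}_\beta(f)$, outputs with probability at least $1-\delta$ a Boolean function $h$ such that $h\subseteq f$ and $D_f^+(h=0)<\varepsilon$. The infimum of the attainable accuracies is $\varepsilon_k(\beta)$.

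**Definition.** Let $g=g_1\vee\dots\vee g_j$ be non-redundant, with $j\ge1$. The *private region* $P_i$ of $g_i$ consists of the vectors satisfying $g_i$ and no other term. Put $p_i=\mu(P_i)/\mu(g)$. Call $g_i$ *weak at $\lambda$* if $2^{j-1}p_i\le\lambda$, and let
$$\Lambda_g(\lambda)=\sum_{i:\ g_i\text{ weak at }\lambda}p_i,\qquad \Lambda(\lambda)=\sup_g\Lambda_g(\lambda).$$
The supremum is over all such $g$, with any number of terms and variables.

The function $\Lambda$ is nondecreasing and at most 1. The formula $g=x_1$ shows that $\Lambda(\lambda)=1$ for $\lambda\ge1$.

We use the Chernoff bounds and four further facts. The first is the suppression argument of [OM].

**Fact 2.1** Let $e=t_1\vee\dots\vee t_m$, let $g$ be any formula, and let $g'$ be a formula with at most $d$ terms such that $t_1\cdots t_m\not\subseteq g'$. Then $\mu(e-(g\vee g'))\ge2^{-d}\mu(e-g)$.

**Proof.** In each term of $g'$ choose a variable occurring in no $t_i$. Setting these variables to 0 maps $e-g$ into $e-(g\vee g')$, and the map is at most $2^d$-to-one. □

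**Fact 2.2** If the term $\sigma$ is obtained from the term $\tau$ by deleting $d$ variables, then $\mu(\sigma-g)\ge2^d\mu(\tau-g)$ for every formula $g$.

**Proof.** Reassigning the deleted variables in the vectors of $\tau-g$ gives distinct vectors of $\sigma-g$. □

**Fact 2.3** [H] Under a product distribution, decreasing events $E_1,\dots,E_m$ satisfy $\Pr[\bigcap E_i]\ge\prod\Pr[E_i]$.

**Fact 2.4** Let $t$ be a term and let $Z\subseteq t$ have $\mu(Z)\ge\mu(t)/k^2$. Then at most $12\log k$ variables outside $Var(t)$ equal 1 on at most a quarter of $Z$.

**Proof.** A uniform element of $Z$ has entropy at least $n-|Var(t)|-2\log k$. Each variable in question has entropy below $5/6$. The claim follows from subadditivity of entropy. □

## 3 Lower bound for k-term MDNF

A target with $j$ terms leaves room for $k-j$ more. The adversary uses this room to cast doubt on each weak term.

**Theorem 3.1** Let $g$ be non-redundant with $1\le j\le k$ terms, and let $0<\beta<1$. No accuracy $\varepsilon<\Lambda_g(2^k\beta)$ is attainable for $k$ and $\beta$.

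**Proof.** Put $d=k-j+1$, and let $Y$ be the set of variables not occurring in $g$. For each weak term $g_i$ and each $A\subseteq Y$ with $|A|=d$, consider the $k$-term formula
$$f_{i,A}=\bigvee_{l\ne i}g_l\ \vee\ \bigvee_{y\in A}g_iy .$$
It is contained in $g$, and $g-f_{i,A}=P_i\cap\{v_A=0\}$. This difference has $D_g^+$-probability $2^{-d}p_i\le\beta$. Hence $(1-\beta)D^+_{f_{i,A}}\le D_g^+$ pointwise.

When the target is $f_{i,A}$, let the adversary draw from the distribution $(D_g^+-(1-\beta)D^+_{f_{i,A}})/\beta$. When the target is $g$, let it draw from $D_g^+$. In every case the learner sees independent examples from $D_g^+$, so its output $h$ has the same distribution.

Suppose that the learner attains $\varepsilon$ with confidence $1-\delta$. Let $Z$ consist of the vectors that lie in the private region of a weak term and have at least $d$ zeros in $Y$. Each $v\in Z$ is a negative example of some $f_{i,A}$, so $\Pr[h(v)=1]\le\delta$. Thus $\mathrm E[D_g^+(h\cap Z)]\le\delta$. On the other hand, success on the target $g$ gives
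$$\mathrm E[D_g^+(h\cap Z)]\ge(1-\delta)(D_g^+(Z)-\varepsilon).$$
As $n\to\infty$, $D_g^+(Z)$ tends to $\Lambda_g(2^k\beta)$. The two inequalities are therefore incompatible for $\delta=(\Lambda_g(2^k\beta)-\varepsilon)/4$ and large $n$. □

The bound persists if the learner also gets polynomially many error-free uniform negative examples. To see this, multiply every term in the proof by the same $\lfloor n/2\rfloor$ new variables. The negative distributions of all the targets are then within total variation distance $O(2^{-n/2})$ of each other.

## 4 Learning algorithm for k-term MDNF

We first outline the algorithm, which is given in Figure 1. It assumes $k\ge5$ and $0<\beta\le2^{-k}$.

The algorithm begins by listing terms. For a sample $S$ and disjoint sets $A,B$ of variables, let $S(A,B)$ be the subsample with $v_A=0$ and $v_B=1$. If this subsample is nonempty, let $T(A,B)$ be the product of the variables that equal 1 in more than two thirds of it. As in [OM], a suitable $A$ suppresses all terms of the target but one. The remaining examples may still be mostly malicious, but $O(k)$ further restrictions overcome them.

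Next the algorithm forms a family $F$ of mutually close formulae, one of which consists of the significant terms of the target. It cannot tell which member this is. It therefore outputs a large formula contained in all of them.

> 1. Draw a sample $S$ of size $m_1=2^{C_1k}\beta^{-1}\log(n/\delta)$. List the terms $T(A,B)$ with $|A|+|B|\le7k$. Call a non-redundant disjunction of between 1 and $k$ listed terms a *candidate*.
> 2. Draw $m_2=C_1k^4\beta^{-1}\log(n/\delta)$ new examples. Let $F_0$ be the set of candidates that reject at most $(1+2/k)\beta m_2$ of them.
> 3. Put $\gamma=(1+3/k)\beta/(1-\beta)^2$. Let $F$ be the set of $f'\in F_0$ such that $\mu(f'-f'')\le\gamma\mu(f')$ for all $f''\in F_0$.
> 4. For all $f_1,f_2\in F$, form all disjunctions of at most $k$ products of terms of $f_1$ and $f_2$. Among those contained in every member of $F$, output one of largest measure. If $F$ is empty, output $\mathbf 0$.

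*Figure 1: The learning algorithm. $C_1$ is a sufficiently large absolute constant.*

## 5 Correctness of the learning algorithm

We first show that step 4 has a good formula to choose. Up to and including Proposition 5.6, $F$ is any family of nonzero formulae in $k$-term MDNF, $f_0\in F$, $\lambda>0$, and
$$\mu(f-f')\le\Delta:=2^{-k}\lambda\mu(f_0)\qquad\text{for all }f,f'\in F. \tag{5-1}$$
Put $u=2^k\Delta=\lambda\mu(f_0)$. Let $\mathcal T$ be the set of terms of members of $F$. Call a formula *safe* if it is contained in every member of $F$. By Fact 2.1,
$$\text{every }\tau\in\mathcal T\text{ that is not safe has }\mu(\tau)\le u. \tag{5-2}$$
Call a term *heavy* if its measure is at least $u/k^2$. Put
$$\ell=\lceil4\log k\rceil,\qquad M=\lceil k^{1/3}\rceil,\qquad J=1+4\ell+(\ell+1)M .$$
In Lemmas 5.1–5.5 we assume that $k$ exceeds a sufficiently large absolute constant. In particular,
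$$J^2\le k\qquad\text{and}\qquad u/k^2>(k+1)4^J\Delta. \tag{5-3}$$

**Lemma 5.1** Let $\tau\in\mathcal T$ be heavy, $f\in F$ and $\tau\not\subseteq f$. Then $f$ has at least $k-\ell$ terms that each have exactly one variable outside $Var(\tau)$, these variables being distinct. In particular, at most $\ell$ terms of $f$ have two or more variables outside $Var(\tau)$.

**Proof.** Every term of $f$ has a variable outside $Var(\tau)$. Let $q$ be the number of variables that are the only such variable of some term. Given $\tau=1$, the event $f=0$ is the intersection of $q$ decreasing events of probability $1/2$ and at most $k-q$ of probability at least $3/4$. By Fact 2.3,
$$\Delta\ge\mu(\tau-f)\ge\mu(\tau)\,2^{-k}(3/2)^{k-q}.$$
Thus $(3/2)^{k-q}\le k^2$, which gives $k-q\le\ell$. □

Let $G$ be the disjunction of the terms that belong to every member of $F$. For any term $\tau$ put $w(\tau)=\mu(\tau-G)$. Choose $t\in\mathcal T$ maximizing $w$. In Lemmas 5.2–5.5 we assume that $w(t)>u/k^2$; the other case will be easy.

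Suppose that $\tau\in\mathcal T$ and $w(\tau)>w(t)/2$. By Fact 2.2, no term of $\mathcal T$ properly contains $\tau$. Also $\tau$ is not a term of $G$. Consequently,
$$\tau\text{ is not safe, and }\tau\subseteq f\in F\text{ only if }\tau\text{ is a term of }f. \tag{5-4}$$
This applies to $t$ itself. So $u/k^2<\mu(t)\le u$, and we can fix $f_1\in F$ with $t\not\subseteq f_1$. For $x\in Var(t)$, let $t_x$ be $t$ with $x$ deleted.

**Lemma 5.2** There is a set $X\subseteq Var(t)$ with $|X|\le\ell+1$ such that all but at most $4\ell$ terms of $f_1$ have the form $ty$ or $t_xy$, where $x\in X$ and $y\notin Var(t)$.

**Proof.** Call $y\notin Var(t)$ *good* if $w(ty)>w(t)/4$, and *bad* otherwise. By Fact 2.4 applied to $t-G$, at most $3\ell$ variables are bad. Fact 2.2 and the choice of $t$ give:

(∗) If $y$ is good, no term of $\mathcal T$ is obtained from $ty$ by deleting two or more variables.

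By Lemma 5.1, $f_1$ has at least $k-4\ell$ terms whose only variables outside $Var(t)$ are good and distinct, one for each term. By (∗), each has the form $ty$ or $t_xy$. It remains to bound the number of different $x$ that occur.

Suppose that these terms include $\tau_i=t_{x_i}y_i$ for $0\le i\le\ell+1$, with distinct $x_i$. Each $\tau_i$ is heavy, since $\mu(\tau_i)=\mu(t)$. Each satisfies (5-4), since $w(\tau_i)\ge2w(ty_i)>w(t)/2$. Choose $f_2\in F$ with $\tau_0\not\subseteq f_2$.

For $i\ge1$, the term $\tau_i$ has the two variables $x_0,y_i$ outside $Var(\tau_0)$. By Lemma 5.1, one of these $\ell+1$ terms, say $\tau_1$, is not a term of $f_2$. By (5-4), $\tau_1\not\subseteq f_2$.

Now take $k-\ell$ terms of $f_2$, each with a single variable $z$ outside $Var(\tau_0)$, the $z$ being distinct. Discard those with two or more variables outside $Var(\tau_1)$, those with $z$ bad, and those with $z\in\{x_0,y_1\}$. At most $4\ell+2$ are discarded, so some term $\sigma$ remains.

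Its variable $z$ is good and lies outside $Var(\tau_1)$. Hence $z$ is also its only variable outside $Var(\tau_1)$. Therefore
$$Var(\sigma)\subseteq\big(Var(\tau_0)\cap Var(\tau_1)\big)\cup\{z\}=\big(Var(t)-\{x_0,x_1\}\big)\cup\{z\},$$
contradicting (∗). □

We now replace large sunflowers by their kernels, as in Razborov's approximation method [R]. For $x\in X$, call $t_x$ a *kernel* if $f_1$ has at least $M$ terms $t_xy$ with $y\notin Var(t)$. Take the disjunction of $f_1$, $t$ and the kernels, and delete redundant terms. Call the result $g^+$. It contains $f_1$ and has at most $J$ terms.

Give each term of $g^+$ a set of *representatives*. A kernel $t_x$ is represented by $M$ of the terms $t_xy$ of $f_1$. Any other term represents itself. There are at most $J$ representatives in all, and they belong to $\mathcal T$.

Each representative is contained in exactly one term of $g^+$. For a term representing itself, this is non-redundancy. A representative $t_xy$ is not contained in $t$ or in another kernel, because those involve $x$. Nor is it contained in another term of $f_1$, and it has itself been deleted.

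Let $g=g_1\vee\dots\vee g_j$ be the disjunction of the heavy terms of $g^+$. We have $j\ge1$ because $t\subseteq g^+$. Let $P_i$ be the private region of $g_i$ in $g$, and let $R_i$ be its set of representatives. The terms in $R_i$ are heavy and are terms of a single member of $F$.

A kernel has measure $2\mu(t)\le2u$, and its representatives cover all but a fraction $2^{-M}$ of it. Hence
$$\mu(f_0-g)\le\Delta+Ju/k^2\le u/k,\qquad \mu(g-f_0)\le2\Delta+(\ell+1)2^{1-M}u\le u/k. \tag{5-5}$$

**Lemma 5.3** (i) Every $\tau\in\mathcal T$ with $\mu(\tau)>2^J\Delta$ is contained in a term of $g^+$.

(ii) Every $f\in F$ has distinct terms $\tau_1,\dots,\tau_j$ with $\tau_i\subseteq g_i$.

**Proof.** If $\tau\not\subseteq g^+$, Fact 2.1 gives $2^{-J}\mu(\tau)\le\mu(\tau-g^+)\le\mu(\tau-f_1)\le\Delta$. This proves (i).

For (ii), take $\sigma\in R_i$. Let $Q$ be the set of vectors satisfying $\sigma$ and no term of $g^+$ other than $g_i$. By Fact 2.1 and (5-3),
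$$\mu(Q)\ge2^{-J}u/k^2>\Delta+k2^J\Delta .$$
Since $\mu(Q-f)\le\Delta$, some term $\tau_i$ of $f$ meets $Q$ and has measure above $2^J\Delta$. By (i), it is contained in a term of $g^+$. Since it meets $Q$, the only such term is $g_i$. In particular the $\tau_i$ are distinct. □

The next two lemmas show that the adversary can do essentially no more than it did in Theorem 3.1. Only private regions are in doubt, and only those of weak terms.

**Lemma 5.4** If $\sigma\in R_i$ and $\sigma'\in R_{i'}$ with $i\ne i'$, then $\sigma\sigma'$ is safe.

**Proof.** Suppose that $\sigma\sigma'\not\subseteq f$ for some $f\in F$. Then $f$ contains neither $\sigma$ nor $\sigma'$. By Lemma 5.1, at least $k-2\ell$ terms $\tau$ of $f$ have exactly one variable $z$ outside $Var(\sigma)$ and exactly one outside $Var(\sigma')$, the $z$ being distinct.

Each such $\tau$ has a variable outside $Var(\sigma\sigma')$, so its two outside variables coincide. Thus $Var(\tau)-\{z\}\subseteq Var(\sigma)\cap Var(\sigma')$. Moreover $\mu(\tau)\ge\mu(\sigma)/2>2^J\Delta$, so $\tau$ is contained in a term of $g^+$.

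Since $k-2\ell>J$, two of these terms are contained in the same term of $g^+$. Their variables $z$ differ, so that term uses only variables in $Var(\sigma)\cap Var(\sigma')$. It therefore contains both $\sigma$ and $\sigma'$. This is impossible, because each representative lies in exactly one term of $g^+$. □

**Lemma 5.5** Let $\emptyset\ne R\subseteq R_i$, and let $e$ be the disjunction of the terms in $R$. If the product of the terms in $R$ is not safe, then $\mu(e\cap P_i)\le2^{1-j}u$.

**Proof.** Let $f\in F$ not contain the product. By Lemma 5.3(ii), $f\subseteq\bigvee_{l\ne i}g_l\vee g'$, where $g'$ consists of at most $k-j+1$ terms of $f$. Since $e$ is contained in a member of $F$ and in $g_i$, Fact 2.1 gives
$$\Delta\ge\mu(e-f)\ge2^{-(k-j+1)}\mu\Big(e-\bigvee_{l\ne i}g_l\Big)=2^{-(k-j+1)}\mu(e\cap P_i).\qquad\square$$

**Proposition 5.6** There is an absolute constant $C_0$ with the following property. For every $k$, under (5-1), there is a safe $h$ in $k$-term MDNF with
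$$D^+_{f_0}(h=0)\le\Lambda((1+\theta_0)\lambda)+\theta_0\lambda,\qquad\theta_0=C_0k^{-1/9}.$$
The terms of $h$ are products of terms taken from at most two fixed members of $F$.

**Proof.** If $\lambda\ge1$, take $h=\mathbf 0$. Assume from now on that $\lambda<1$.

By (5-2), the terms of $f_0$ of measure above $u$ form a safe formula that misses at most $ku$ of $f_0$. This settles all $k$ below any fixed constant, by the choice of $C_0$. If $w(t)\le u/k^2$, then $h=G$ misses at most $u/k$ of $f_0$. We may therefore use Lemmas 5.2–5.5.

Put $s=\lceil\frac14\log k\rceil$. If $g_i$ is a kernel, choose $\lfloor M/s\rfloor$ disjoint subsets of $R_i$ of size $s$, and call them *blocks*. Otherwise let $R_i=\{g_i\}$ be the only block. Let $h$ be the disjunction of

- all products $\sigma\sigma'$ as in Lemma 5.4, and
- the product of each block, provided that this product is safe.

Then $h$ is safe and has at most $\binom J2+J\le k$ terms. These are products of terms of $f_1$ and of the term $t$.

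Call a vector *exceptional* if it satisfies some kernel $g_i$ but none of the block products of $R_i$. Given a kernel, its block products are independent, each with probability $2^{-s}$. Hence the exceptional vectors have measure at most
$$2(\ell+1)u\exp\big(-2^{-s}\lfloor M/s\rfloor\big)\le u/k$$
for large $k$.

Let $v\in g$ be non-exceptional. For each $g_i$ that $v$ satisfies, it satisfies a block product of $R_i$, and hence a representative of $g_i$. If this happens for two indices, then $v\in h$. Otherwise $v$ lies in one $P_i$. In that case $v\in h$ unless $i$ is *lost*, by which we mean that some block product of $R_i$ is not safe.

Let $i$ be lost. If $g_i$ is not a kernel, Lemma 5.5 gives $\mu(P_i)\le2^{1-j}u$. If $g_i$ is a kernel, the disjunction of a block misses at most $2^{1-s}u$ of it, so
$$\mu(P_i)\le2^{1-j}u+2k^{-1/4}u .$$
The kernels with $\mu(P_i)\le k^{-1/8}u$ have private regions of total measure at most $(\ell+1)k^{-1/8}u$. Every other lost $i$ satisfies $2^{j-1}\mu(P_i)\le u/(1-2k^{-1/8})$.

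By (5-5), $\mu(g)\ge(1-1/k)\mu(f_0)$. So each of these other terms $g_i$ is weak in $g$ at
$$\lambda'=\frac{\lambda}{(1-2k^{-1/8})(1-1/k)} .$$
Adding the losses, we get
$$\mu(f_0-h)\le\Lambda(\lambda')\mu(g)+\big(2/k+(\ell+1)k^{-1/8}\big)u .$$
Finally, $\mu(g)\le\mu(f_0)+u/k$ and $\Lambda\le1$. Dividing by $\mu(f_0)$ proves the proposition. □

We return to the algorithm. Let $f$ be the target, and let $f^*$ be the disjunction of its terms $\tau$ with $D_f^+(\tau)\ge\beta/k^2$. Then $f^*$ is nonzero, $f^*\subseteq f$, and $D_f^+(f^*=0)\le\beta/k$. The next proof is a halving argument in the style of [L].

**Lemma 5.7** With probability at least $1-\delta/2$, $f^*$ is a candidate.

**Proof.** Fix a term $\tau$ of $f^*$ and put $p=D_f^+(\tau)$. From each other term of $f$ choose a variable outside $Var(\tau)$, and let $A_0$ be the set of chosen variables. Then $D_f^+(v_{A_0}=0)=2^{-|A_0|}p$.

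By the Chernoff and union bounds, the following hold for all $\tau$ simultaneously with probability at least $1-\delta/2$:

- At most $2\beta m_1$ examples are malicious.
- At most $2\cdot2^{-|A_0|}pm_1$ clean examples have $v_{A_0}=0$.
- For each $A$ disjoint from $Var(\tau)$ with $|A|\le7k$, at least $\frac12 2^{-|A|}pm_1$ clean examples satisfy $\tau$ and $v_A=0$.

These events do not depend on the adversary's choices.

Put $\Phi(A,B)=2^{|A|}|S(A,B)|/m_1$. Then $\Phi(A_0,\emptyset)\le2p+2^k\beta\le2^{3k-1}p$. Also $\Phi(A,B)\ge p/2$ whenever $A\cap Var(\tau)=\emptyset$, $|A|\le7k$ and $B\subseteq Var(\tau)$.

Start from $(A_0,\emptyset)$. As long as $T(A,B)\ne\tau$, one of two moves is possible.

- If a variable of $\tau$ is missing from $T(A,B)$, add it to $B$. This multiplies $|S(A,B)|$ by at most $2/3$.
- If $T(A,B)$ has a variable outside $Var(\tau)$, add it to $A$. This multiplies $|S(A,B)|$ by less than $1/3$.

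Either move multiplies $\Phi$ by at most $2/3$. Since $(2/3)^6<1/8$, after $6k$ moves we would have $\Phi<p/2$, which is impossible. Hence $\tau=T(A,B)$ for a pair with $|A|+|B|\le7k$. □

**Lemma 5.8** Suppose that $f^*$ is a candidate. Then $f^*\in F$ with probability at least $1-\delta/2$.

**Proof.** There are $n^{O(k^2)}$ candidates, all fixed before step 2. The Chernoff and union bounds give both of the following with the stated probability.

First, $f^*\in F_0$. Indeed, an example is malicious, or clean and rejected by $f^*$, with probability at most $(1+1/k)\beta$.

Second, $F_0$ contains no candidate $f''$ with $(1-\beta)D_f^+(f''=0)>(1+3/k)\beta$. Such a candidate rejects too many clean examples.

Since $\mu(f^*)\ge(1-\beta)\mu(f)$, it follows that $\mu(f^*-f'')\le\gamma\mu(f^*)$ for all $f''\in F_0$. □

**Theorem 5.9** There is an absolute constant $C$ with the following property. Let $k\ge5$, $n\ge2$, $0<\beta\le2^{-k}$ and $0<\delta\le1/2$. Put $\lambda=2^k\beta$ and $\theta=Ck^{-1/9}$. With probability at least $1-\delta$, the algorithm outputs $h\subseteq f$ in $k$-term MDNF with
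$$D_f^+(h=0)<\Lambda((1+\theta)\lambda)+\theta\lambda .$$
It uses $2^{O(k)}\beta^{-1}\log(n/\delta)$ examples and time $n^{O(k^2)}\beta^{-1}\log(1/\delta)$.

**Proof.** By Lemmas 5.7 and 5.8 we may assume that $f^*\in F$. Then $h\subseteq f^*\subseteq f$.

For $f',f''\in F$ we have $\mu(f'-f'')\le\gamma\mu(f')$ and $(1-\gamma)\mu(f')\le\mu(f^*)$. Here $\gamma<1/16$. Thus (5-1) holds for $f_0=f^*$, with $\lambda$ replaced by
$$2^k\gamma/(1-\gamma)=(1+O(1/k))\lambda .$$
Step 4 considers the formula of Proposition 5.6, so its output covers at least as much of $f^*$. Passing from $f^*$ to $f$ adds at most $\beta/k$ to the error. This proves the accuracy bound for a suitable $C$.

For each pair $f_1,f_2$, step 4 considers $2^{O(k^2)}$ formulae. Containment is checked term by term, and measures are computed by inclusion-exclusion over at most $2k$ terms. The resource bounds follow. □

## 6 The optimal error rate

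It remains to evaluate $\Lambda$. Let $K$ be the set of numbers
$$2^{-r}\big(1-2^{-a}-2^{-b}+2^{-c}\big),\qquad r,a,b,c\in\mathbb Z,\quad 1\le b\le a\le c\le a+b .$$
The factor in parentheses is the probability that two terms with $a$ and $b$ variables, and $c$ variables in all, are both 0. Note that $2K=K$. Write $\lfloor x\rfloor_K=\sup\{y\in K:y\le x\}$.

**Fact 6.1** For all $x>0$, $\lfloor x\rfloor_K\ge8x/9$. For $r\in\mathbb Z$ and $1\le\xi<9/8$, $\lfloor\xi2^{-r}\rfloor_K=2^{-r}$.

**Proof.** The triples $(a,b,c)=(1,1,1)$, $(2,2,4)$, $(2,2,3)$, $(3,2,4)$, $(2,2,2)$, $(3,3,4)$, $(3,3,3)$, $(4,4,4)$ give the factors $8/16,9/16,\dots,15/16$. This proves the first claim.

If $b\ge2$, the factor lies in $[9/16,1)$. If $b=1$, it is $1/2$ or $(1-2^{-a})/2$. So $K$ has no point in $(1/2,9/16)$, which proves the second claim. □

**Proposition 6.2** (i) For $0<\lambda\le1$ we have $\lambda/4\le\Lambda(\lambda)\le\lambda$, and the supremum defining $\Lambda(\lambda)$ may be restricted to formulae with at most five terms.

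(ii) For $0<\lambda\le1/2$ we have $\Lambda(\lambda)\le\lambda/2$ and
$$(1-\lambda)\lfloor\lambda/2\rfloor_K\le\Lambda(\lambda)\le\lfloor\lambda/(2-2\lambda)\rfloor_K .$$

**Proof.** If $g$ has $j$ terms, of which $q$ are weak, then
$$\Lambda_g(\lambda)\le q2^{1-j}\lambda. \tag{6-1}$$

(i) The bound (6-1) is always at most $\lambda$, and it is at most $3\lambda/16$ for $j\ge6$. For $g=x_0\vee x_1\cdots x_r$, the second term has private weight $p=1/(2^r+1)$ and is weak at every $\lambda\ge2p$. The least $r\ge1$ with $2p\le\lambda$ gives $p\ge\lambda/4$. All claims of (i) follow.

(ii) By Fact 2.1, $\mu(g_i-\bigvee_{l<i}g_l)\le2^{j-i}\mu(P_i)$. Summing over $i$ gives $\max_ip_i\ge1/(2^j-1)$. So some term is not weak when $\lambda\le1/2$, that is, $q\le j-1$. Now (6-1) gives $\Lambda_g(\lambda)\le\lambda/2$.

Unless $(j,q)$ is $(2,1)$ or $(3,2)$, (6-1) even gives $\Lambda_g(\lambda)\le3\lambda/8\le\lfloor\lambda/2\rfloor_K$, by Fact 6.1. In the two remaining cases $2^{j-1}=2q$, and exactly one term is not weak. Call it $g_0$. By Fact 2.1,
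$$\mu(g-g_0)\le(2^q-1)\frac{\lambda}{2q}\mu(g)\le\lambda\mu(g).$$
For each weak $g_i$, the number $q\mu(P_i)/\mu(g_0)$ belongs to $K$ and is therefore at most $\lfloor\lambda/(2-2\lambda)\rfloor_K$. The largest of these numbers is at least $\Lambda_g(\lambda)$. This proves the upper bound.

For the lower bound, let $\kappa\in K$ with $\kappa\le\lambda/2$. Write $\kappa/2=2^{-r}(1-2^{-a}-2^{-b}+2^{-c})$. Since $\kappa/2\le1/8$ and the factor is at least $1/4$, we have $r\ge1$. Let $g=g_0\vee g_1\vee g_2$ with
$$g_0=X_0X_{01}X_{02},\qquad g_1=X_1X_{01}X_{12},\qquad g_2=X_2X_{02}X_{12}.$$
Here the $X$'s are products of pairwise disjoint sets of variables, of sizes
$$|X_0|=c-b,\quad|X_1|=|X_2|=c-a,\quad|X_{01}|=|X_{02}|=a+b-c,\quad|X_{12}|=r+2a-c .$$

The term $g_1$ has $r$ more variables than $g_0$. The terms $g_0$ and $g_2$ have respectively $a$ and $b$ variables outside $Var(g_1)$, and $c$ in all. The same holds with $g_1$ and $g_2$ exchanged. Hence $g$ is non-redundant and $\mu(P_1)=\mu(P_2)=\mu(g_0)\kappa/2$.

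It follows that $p_1=p_2\le\lambda/4$, so both terms are weak. By Fact 2.1, $\mu(g)\le(1+3\kappa/2)\mu(g_0)$. Therefore $\Lambda_g(\lambda)\ge\kappa/(1+3\kappa/2)\ge(1-\lambda)\kappa$. □

Theorems 3.1 and 5.9 and Proposition 6.2(i) now give the main result. Below, $\theta=Ck^{-1/9}$ is as in Theorem 5.9.

**Theorem 6.3** For $k\ge5$ and $0<\lambda=2^k\beta\le1$,
$$\lambda/4\le\Lambda(\lambda)\le\varepsilon_k(\beta)\le\Lambda((1+\theta)\lambda)+\theta\lambda\le(1+2\theta)\lambda .$$

Let $c_k(\varepsilon_0)$ be the supremum of the constants $c$ such that every accuracy $\varepsilon\in(0,\varepsilon_0)$ is attainable at error rate $c\varepsilon$.

**Corollary 6.4** For $k\ge5$ and $0<\varepsilon_0\le1/4$,
$$\frac{2^{-k}}{1+4\theta}\le c_k(1)\le2^{-k},\qquad\frac{2^{1-k}}{1+4\theta}\le c_k(\varepsilon_0)\le2^{1-k}.$$
The lower bounds are achieved in polynomial time for each fixed $k$, with hypotheses in $k$-term MDNF.

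**Proof.** For the lower bounds, apply Theorem 5.9. In the first case take $\lambda=\varepsilon/(1+4\theta)$, so that the error is below $(1+2\theta)\lambda<\varepsilon$. In the second take $\lambda=2\varepsilon/(1+4\theta)$. Then $(1+\theta)\lambda\le1/2$, and by Proposition 6.2(ii) the error is below $(1+3\theta)\lambda/2<\varepsilon$.

If $c>2^{-k}$, apply Theorem 3.1 with $g=x_1$ and $\varepsilon=2^{-k}/c$. If $c>2^{1-k}$, choose $r$ with $p=1/(2^r+1)<\varepsilon_0$. Then apply Theorem 3.1 with $g=x_0\vee x_1\cdots x_r$ and $\varepsilon=2^{1-k}p/c$. □

**Corollary 6.5** Let $k\to\infty$ and $x=2^{k-1}\beta\to0$, at any relative speed. Then
$$(1-o(1))\lfloor x\rfloor_K\le\varepsilon_k(\beta)\le(1+o(1))\lfloor(1+o(1))x\rfloor_K .$$
If $x=\xi2^{-r}$ with integer $r$ and fixed $\xi\in[1,9/8)$, then $\varepsilon_k(\beta)=(1+o(1))2^{-r}$. The set of limit points of $\varepsilon_k(\beta)/x$ is exactly $[8/9,1]$.

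**Proof.** The displayed bounds follow from Theorem 6.3 and Proposition 6.2(ii). The additive term $\theta\lambda$ is absorbed because $\lfloor x\rfloor_K\ge8x/9$. Fact 6.1 then gives the second claim and shows that all limit points lie in $[8/9,1]$. The second claim provides the limit $1/\xi$ for every $\xi\in[1,9/8)$, and the set of limit points is closed. □
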